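# STALLING ALONE: CONSTANT-FACTOR CAPACITY OF UNRELIABLE ROBOT FLEETS ON LARGE MAPS OF LOGARITHMIC WIDTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A stalled robot loses its own time and may cost its neighbors theirs. We show when the second loss can be held to a constant factor in lifelong multi-agent path finding. We consider uniformly random goals on large grid maps with a regular street network, logarithmically many lanes per corridor, and room to park the fleet. Faults do not depend on the planner, and stalls are shorter than a typical trip by a polylogarithmic factor. For independent faults, we determine the achievable per-robot throughputs up to a constant factor: they form an explicit flow polytope, scaled in each coordinate by that robot's reliability. A polynomial-time planner attains this bound without knowing the reliabilities. Its guarantee also holds for every fixed fault pattern with bounded stalls, however correlated or nonstationary. On open floors, each robot gets a constant fraction of the throughput it would have alone, and the fraction can be brought arbitrarily close to one on large floors of low density. Logarithmic width is necessary for a constant guarantee over all such fault patterns. The planner maintains one probability distribution over fleet configurations that no schedule of stalls can change.

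## 1 INTRODUCTION

Imagine that one robot in a large fleet freezes for a hundred steps. How much should the others lose? If they wait, a queue forms. If they detour, they crowd another part of the map, where the next robot may freeze. Each response changes the traffic that later faults act on.

Anonymous (2027) shows how hard this loop is to predict. Giving exact individual reliabilities to one fixed planning rule raises its throughput in a room and lowers it in a warehouse. That paper characterizes which one-step values can be learned from motion, and shows that a better first step can lead to a worse second one. It leaves the long-run questions open: *how much can an unreliable fleet complete, and what must its planner know to get there?*

We answer both up to a constant factor, for uniform goals on large maps with logarithmically wide corridors and stalls much shorter than a trip. Section 2 gives the exact assumptions. Our planner starts the fleet from a chosen random configuration. It then moves each robot by a rule that preserves the distribution of that configuration, whatever the other robots do. Faults decide how often each rule is applied, so they cannot change the distribution of traffic.

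There are three contributions. **Capacity:** under independent faults, one polytope that does not depend on the reliabilities describes all achievable throughputs up to a constant factor (Theorem 1). **Isolation:** each robot's guarantee depends only on its own uptime, even under arbitrary fixed patterns of bounded stalls. On large, sparse open floors it approaches that of a planner that knows every future fault (Theorem 2). **Boundaries:** isolation from such patterns needs logarithmic width, and the permitted stall length is optimal up to a polylogarithmic factor (Theorem 3). In this regime, reliability needs to enter the planner only when it divides capacity among robots (Corollary 1).

## 2 A FLEET, ITS FAULTS, AND ITS MAP

**Execution and tasks.** There are $n$ robots on a four-neighbor grid map $G$ with $N$ free cells. At each step the planner proposes a move or a wait for every robot, with distinct targets and no swaps. A *fault tape* $\xi_i(t)\in\{0,1\}$ says whether robot $i$'s actuator succeeds at step $t$. A failed mover stays, and so, recursively, does any mover targeting a robot that stays. The planner observes positions and current goals. This is the execution model of Anonymous (2027).

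Each robot has its own sequence of independent, uniformly random goal cells. Ending a step on its current goal completes one task and reveals the next goal. Let $K_i(T)$ count robot $i$'s tasks by step $T$, and let $U_i(T)=\sum_{t\le T}\xi_i(t)$. Its *throughput* and *uptime* are
$$\lambda_i=\liminf_{T\to\infty}\frac{\mathbb E K_i(T)}{T},\qquad u_i=\liminf_{T\to\infty}\frac{\mathbb E U_i(T)}{T}.$$
Write $d$ for the mean distance in $G$ between two independent goals. Always $d=\Omega(\sqrt N)$. The letters $c,C$ denote positive absolute constants.

**Two kinds of faults.** The tape is independent of the goals and of the planner's coins. The planner is given a stall scale $\Delta$, a positive integer. A tape is *admissible* if it is of either kind below.

- *Independent:* the $\xi_i(t)$ are independent Bernoulli$(q_i)$, with every $q_i\ge(2+\ln N)/\Delta$. Here $u_i=q_i$.
- *Bounded:* the tape is any fixed array in which each robot succeeds at least once in every $\Delta$ consecutive steps.

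**Maps.** Fix an even spacing $k\ge2$ and a lane count $b\ge20$. Put $s=kb$, and partition $\mathbb Z^2$ into aligned $s\times s$ *tiles*. Take any finite, edge-connected set of tiles. Their cells with both coordinates divisible by $k$ are *junctions*. Straight segments between junctions at distance $k$ are *streets*. The map lies within these tiles and contains all streets. Any other cell may be free or a shelf. We call $G$ a *$b$-lane map* if:

1. $G$ is 2-connected, and the free cells of each tile $z$ lie in a 2-connected subgraph $A_z$ within the $3\times3$ block of tiles around $z$.
2. At least $n$ free cells lie off the streets.
3. The map is large: $d\ge2000\,\Delta s^8$.

Without shelves, the first condition is automatic and the second permits density $n/N\le(1-1/k)^2$. Thus every fixed density below one is covered by a constant $k$. For constant $k$ and $b$ of order $\log N$, the third condition permits stalls of length $d/\mathrm{polylog}\,N$.

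## 3 WHAT AN UNRELIABLE FLEET CAN COMPLETE

### 3.1 The map sets the shares; reliability scales them

A *route* $P$ is a self-avoiding path of adjacent tiles, possibly a single tile. Let $|P|$ count its tiles, and let $\mu_z$ be the fraction of free cells that lie in tile $z$. Define $\mathcal S$ as the set of *share vectors* $\theta\in[0,1/d]^n$ for which some numbers $x_i(P)\ge0$ satisfy
$$\sum_{P:z\to z'}x_i(P)=\theta_i\mu_z\mu_{z'},\qquad \sum_P|P|\,x_i(P)\le\frac8s,\qquad \sum_i\ \sum_{P:\,z\text{ interior to }P}x_i(P)\le4s \tag{1}$$
for all $i,z,z'$. These constraints express demand, travel time, and congestion. The polytope $\mathcal S$ is downward closed and symmetric in the robots. Edge flows and path decomposition give a linear program of polynomial size, with solutions supported on polynomially many routes.

**Theorem 1 (Capacity and isolation).** *Let $G$ be a $b$-lane map.*

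*(a) Under independent faults, every planner, even one that knows $q$, has $(\lambda_i/q_i)_{i\le n}\in\mathcal S$.*

*(b) For every rational $\theta\in\mathcal S$ there is a randomized planner that depends only on $G,\theta,\Delta$ and takes polynomial time per step. From every start and on every admissible tape, it achieves*
$$\lambda_i\ge\gamma\,u_i\theta_i\quad\text{for all }i,\qquad \gamma=c\,k^{-2}N^{-10/b}.$$

For constant $k$ and $b\ge\ln N$, the factor $\gamma$ is constant, and the two parts match up to that factor.

**Why this holds.** A robot that enters a cell holds it for at least $1/q_i$ steps on average. Dividing its traffic by $q_i$ therefore gives a solution of (1), as Appendix A proves. Section 4 builds the planner, and Appendix D completes the proof.

### 3.2 Open floors

An *open floor* is an $m\times m$ square of cells made of whole tiles, with no shelves.

**Theorem 2 (Nearly solo throughput).** *Let $G$ be an open floor that is a $b$-lane map, and put $\rho=n/N$.*

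*(a) Every planner has $\lambda_i\le u_i/d$, even if it knows the entire tape.*

*(b) $\mathcal S=[0,1/d]^n$. Hence one planner gives $\lambda_i\ge\gamma u_i/d$ for all robots and all admissible tapes.*

*(c) If $k=2$, one polynomial-time planner gives, for all robots and all admissible tapes,*
$$\lambda_i\ge\left(1-C\left[\rho^{1/3}+\frac{\ln N}{b}+\sqrt{\frac{\Delta s^8}{m}}\right]\right)\frac{u_i}{d}.$$

For example, take $b=\lceil\ln^2N\rceil$ and $\Delta\le m^{0.99}$. As the floor grows, the relative loss is at most $C\rho^{1/3}+o(1)$. A perfectly reliable robot keeps this guarantee even if every other robot is down almost all the time.

## 4 TAKING RELIABILITY OUT OF A PLANNER

In this section, distances between junctions are measured in units of $k$. Two junctions *conflict* if their $\ell_1$ distance is at most two. Each junction conflicts with at most 13 junctions.

**Fix one distribution.** Robot $i$ has a finite set of active states. A state $\sigma$ has a junction $v(\sigma)$ and a weight $w_i(\sigma)>0$, and $W_i$ is the sum of these weights. There is also a *parked* state of weight one. A configuration is legal if no two active robots have conflicting junctions. On legal configurations put
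$$\pi(\sigma_1,\dots,\sigma_n)\propto\prod_i w_i(\sigma_i).$$
The *load* of a junction is the total weight, over all robots, of the states at that junction.

**Move along circulations.** Given the configuration $\omega$ of the other robots, call a junction *open* if it conflicts with none of them. Choose a circulation $f$ on robot $i$'s states at open junctions, that is, a nonnegative flow with equal inflow and outflow at every state. Its arcs must join states at equal or adjacent junctions, and the outflow from $\sigma$ must not exceed $w_i(\sigma)$. An *update* of robot $i$ changes $\sigma$ to $\sigma'$ with probability $f(\sigma,\sigma')/w_i(\sigma)$ and otherwise keeps $\sigma$.

**Lemma 1 (Faults only schedule updates).** *Every update preserves $\pi$. Starting with active robots on their junctions and parked robots off the streets, the process can be executed so that no move is blocked and robot $i$ is updated after every $k$th success on its tape.*

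A fixed tape therefore fixes the sequence of updates. If the configuration starts with law $\pi$, it has law $\pi$ before every update.

**Keep the lanes passable.** Fix an integer $1\le j<b/5$. A configuration is *sparse* if no $j$ distinct active robots have junctions $v_1,\dots,v_j$ with $\sum_{r<j}\|v_{r+1}-v_r\|_\infty\le b$.

**Lemma 2 (Sparsity and sampling).** *Suppose all loads are at most $\varepsilon\le1/52$. Then*
$$\pi(\text{not sparse})\le N\,(25\,\varepsilon b^2/j^2)^j.$$
*One can also sample in polynomial time from a law that is at least $(1-1/N)\pi$ pointwise.*

**Lemma 3 (Disjoint crossings).** *If $\omega$ is sparse, every straight row or column of consecutive map tiles contains $M=b-5j$ vertex-disjoint paths of open junctions from one end to the other. For a single tile, this holds in both directions.*

**Turn routes into states.** Suppose we are given $\phi_i\ge0$ and $y_i(P)\ge0$ with $\sum_{P:z\to z'}y_i(P)=\phi_i\mu_z\mu_{z'}$, and a dwell length $D\ge1$. Robot $i$ has the following states, omitting those of weight zero.

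| State | Junction $v$ lies in | Weight |
|---|---|---|
| Travel $(P,v)$ | an end tile of $P$ | $y_i(P)$ |
| Travel $(P,v)$ | a tile where $P$ turns | $2y_i(P)/b$ |
| Travel $(P,v)$ | any other tile of $P$ | $y_i(P)/b$ |
| Dwell $(r,v)$, $1\le r\le D$ | tile $z$ | $\phi_i\mu_z$ |

A tile has $b^2$ junctions, so
$$W_i\le b\sum_Py_i(P)\bigl(|P|+\mathrm{turns}(P)\bigr)+(D+2)b^2\phi_i, \tag{2}$$
$$\mathrm{load}(v)\le\frac2b\sum_i\sum_{P:\,z\text{ interior to }P}y_i(P)+(D+2)\mu_z\sum_i\phi_i\qquad(v\in z). \tag{3}$$

A robot travels along a route, passes through $D$ dwell states in the last tile, and then *departs* on a new route.

**Proposition 1 (Departure rate).** *Circulations of this form can be computed in polynomial time so that, under $\pi$, an update of robot $i$ is a departure with probability*
$$p_i\ge\frac Mb\cdot\frac{\phi_i}{1+W_i}\cdot\pi(\text{sparse}).$$
*Given the past and the fact of a departure, the destination tile has law $\mu$.*

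**Reach the exact goal.** Because destinations have law $\mu$, the robot's next real goal can serve as its destination. The goal cell itself may be occupied. We therefore pause the process at regular intervals. During a pause, each dwelling robot is brought to its goal by local moves, which are then undone.

**Proposition 2 (Departures become tasks).** *Let $0<\eta\le1/6$ and $D=\lceil400\Delta s^6/(k\eta)\rceil$, and suppose all loads are at most $1/52$. A planner whose time per step is polynomial in $N$, $D$, and the encoding of the weights achieves, on every admissible tape,*
$$\lambda_i\ge(1-3\eta)(1-1/N)\,u_ip_i/k.$$

Appendix B proves the lemmas and Proposition 1. Appendix C proves Proposition 2.

## 5 WHAT RELIABILITY INFORMATION IS WORTH

Let $J(q)=\max_{\theta\in\mathcal S}\sum_iq_i\theta_i$. Let $\theta^*\mathbf 1$ be the largest equal-share vector in $\mathcal S$, and let $\bar q$ be the fleet-average reliability.

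**Corollary 1 (The information a planner needs).** *Consider a $b$-lane map with constant $k$, $b\ge\ln N$, and admissible independent faults.*

*(a) The optimal total throughput is within a constant factor of $J(q)$. A polynomial-time planner that learns $q$ from positions attains a constant fraction of it.*

*(b) Equal shares use no estimate of $q$. They give total throughput at least $\gamma J(\bar q\mathbf 1)$, and $J(q)\ge J(\bar q\mathbf 1)$.*

*(c) Equal shares maximize the geometric mean of the $\lambda_i$ up to the factor $\gamma$, among all planners that know $q$.*

The gap in (b) can be polynomial. Join two equal square halls through one tile, with $k=2$, $b$ of order $\log N$, and $n=N/4$. Constraint (1) at that tile gives $\sum_i\theta_i=O(s)$. Let $\lceil sd\rceil$ robots be perfect and the rest have $q_i=N^{-1/3}$. Giving each perfect robot share $c/d$ on shortest routes is feasible, so $J(q)=\Omega(s)$, while $J(\bar q\mathbf 1)=O(sN^{-1/3})$. Individual reliabilities matter here because they determine who should use the door.

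After deployment, the stall bound is needed only to reach exact cells. With coarser goals, the planner also tolerates any number of permanent crashes.

**Corollary 2 (Crashes).** *On a $b$-lane map, suppose a task is completed on reaching the goal's tile. For every rational $\theta\in\mathcal S$, there are a random initial placement and a planner such that, on every fixed tape whatsoever,*
$$\mathbb EK_i(T)\ge\gamma\,\theta_i\bigl(U_i(T)-k\bigr)-1\qquad\text{for all }i,T.$$

Both corollaries are proved in Appendix D.

## 6 WHY NARROW CORRIDORS AND LONG STALLS PREVENT ISOLATION

**Theorem 3 (Both restrictions are needed).**

*(a) Let $G$ be a shelf-free strip with $k=2$, $s=2b$ rows, and $L\ge Cs^{16}$ columns, where $s$ divides $L$. Take $n=N/4$ and $\Delta=\lfloor\sqrt L\rfloor$. Then $G$ is a $b$-lane map and $\theta=\mathbf 1/L\in\mathcal S$. Any planner with $\lambda_i\ge\gamma' u_i\theta_i$ for all $i$ and all bounded tapes has $\gamma'\le CN^{-1/(9b)}$.*

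*(b) On any map with independent faults, if half the robots have reliability $q_0$, every other robot has $\lambda_i\le2Nq_0/n$ under every planner.*

Part (a) shows that the exponent in Theorem 1 has the right order, $1/b$. A constant guarantee over all maps and bounded tapes requires $b=\Omega(\log N)$. Part (b) shows that, at constant density, a perfect robot cannot keep a constant fraction of the rate $1/d$ once $1/q_0\gg d$. At logarithmic width, the permitted stall length is therefore optimal up to a polylogarithmic factor.

**Why this holds.** A robot entering a column of the strip may break down there, and $s$ such breakdowns close the column. Among many columns, some close early, and no planner can tell which. For (b), a fresh goal often lies under a slow robot. Appendix E gives the proofs.

## 7 RELATED WORK

**Coordination under faults.** Anonymous (2027) supplies the execution model and the question of what reliability information is worth. Delay-aware planning and execution (Ma et al., 2017; Hönig et al., 2019) and closed-loop replanning (Li et al., 2025) keep delayed fleets safe. Fioravantes et al. (2025) bound the extra makespan by the number of malfunctions. Okumura & Tixeuil (2023) formulate offline crash-tolerant planning and prove it NP-hard. Johnson & Mitra (2012) and Lin et al. (2026) give conditions for progress once disturbances end, and Ogorelysheva et al. (2026) route vehicles around local anomalies. We know of no earlier throughput guarantee, at constant density and under continuing faults, that depends only on each robot's own uptime and is within a constant factor of optimal.

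**Guarantees without faults.** PIBT (Okumura et al., 2022) and its extension by Agarwal (2026) guarantee that goals are eventually reached. Demaine et al. (2019), Guo & Yu (2024), and Fekete et al. (2024) bound the makespan of one-shot problems on grids and bounded domains. Their schedules assume that planned moves succeed.

**Invariant measures and percolation.** Preserving a product measure one component at a time is the idea behind partial balance and insensitivity in queueing networks (Kelly, 1979; Bonald & Proutière, 2003). Jiang & Walrand (2010) use hard-core measures for wireless scheduling. Bender et al. (2022) use history independence against an oblivious adversary in list labeling. Disjoint crossings of a randomly obstructed grid are classical (Kesten, 1982), with applications to faulty processor arrays (Kaklamanis et al., 1990) and wireless capacity (Franceschetti et al., 2007). Our contribution is to build goal-directed, measure-preserving motion from such crossings when the obstacles are the other robots, and to execute it from position feedback.

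## 8 CONCLUSION AND LIMITATIONS

On large maps of logarithmic width, a planner can be constant-factor optimal without predicting how stalls reshape traffic. It can keep the traffic distribution fixed and use reliability only to set shares.

The results are asymptotic. The constants and the size condition are far from practical, so the theorems do not cover the benchmark maps of Anonymous (2027) or explain its measured percentages. The planner is centralized, and its guarantees are in expectation. Goals are uniform, and faults may not react to robot positions. The converse in Theorem 1 assumes independent faults. The width bound in Theorem 3 uses bursty faults, and whether independent faults alone require logarithmic width remains open.

## A UPPER BOUNDS FOR EVERY PLANNER

A *trip* is a robot's walk between two consecutive completions. Let $g_1,g_2,\dots$ be robot $i$'s goals, and let $\psi$ be a function on pairs of cells, with mean $\bar\psi$. The sequence $\psi(g_r,g_{r+1})$ is bounded, stationary, and 1-dependent. By the strong law and bounded convergence, the largest of its first $T$ centered partial sums is $o(T)$ in mean absolute value. Completed trips form a prefix of length at most $T$, so
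$$\mathbb E\sum_{\text{trips completed by }T}\psi=\bar\psi\;\mathbb EK_i(T)+o(T). \tag{4}$$
Every move needs a success. Taking $\psi$ to be distance gives $d\,\mathbb EK_i(T)\le\mathbb EU_i(T)+o(T)$, which proves Theorem 2(a).

*Proof of Theorem 1(a).* Assign to each trip the route obtained by erasing loops from its sequence of tiles. Pass to a subsequence of horizons along which the expected number per step of robot $i$'s trips with route $P$ converges, for all $i$ and $P$. Write the limit as $q_ix_i(P)$, and put $\theta_i=\sum_Px_i(P)\ge\lambda_i/q_i$. Since $\mathcal S$ is downward closed, it suffices to show $\theta\in\mathcal S$.

Equation (4) gives $\theta_i\le1/d$ and the first constraint in (1).

Any $s$ consecutive cells of a walk lie in at most four tiles. A trip with $\ell$ moves therefore has $|P|\le4(\ell/s+1)$. Robot $i$ makes at most $q_i$ expected moves per step, so $\sum_P|P|x_i(P)\le4/s+4\theta_i\le8/s$.

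A trip whose route has $z$ in its interior makes a move from one of the at most $4s$ border cells of $z$. The current fault is independent of the past. Hence the probability that robot $i$ moves from a given cell at step $t$ is at most $q_i$ times the probability that it occupies that cell. These occupation probabilities sum over robots to at most one. Dividing by $q_i$, summing over robots and border cells, and averaging over time gives the third constraint. □

## B THE INVARIANT PROCESS

### B.1 Proof of Lemma 1

Given $\omega$, robot $i$'s law under $\pi$ is proportional to $w_i$ on its parked state and its states at open junctions. An update removes from each state a weight equal to its outflow and adds a weight equal to its inflow. These are equal, so $\pi$ is preserved.

For execution, parked robots wait and their updates do nothing. An active robot stands on its junction at each update. If the update changes the junction, the robot spends its next $k$ successful moves crossing the connecting street. Otherwise, and also before its first update, it spends them stepping back and forth to an adjacent street cell in the same tile. Since $k$ is even, it again ends on its junction. Updates due after the same step are processed in index order.

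The *region* of an active robot consists of the streets incident to its current junction, including their endpoints. The robot always lies in its region, both before and after an update. Junctions at distance at least three have disjoint regions, and updates preserve legality. Thus all targets are distinct, and every mover's target is empty. An active robot moves exactly when $\xi_i(t)=1$, so the planner can count its successes from positions. □

### B.2 Proof of Lemma 2

Let $w_i(v)$ be robot $i$'s total weight at junction $v$. Parking robots preserves legality. Consequently, distinct robots $i_1,\dots,i_j$ are at $v_1,\dots,v_j$ with probability at most $\prod_rw_{i_r}(v_r)$. The sum of this bound over choices of robots is at most $\varepsilon^j$.

Put $\beta=j/b\le1$. Then
$$\sum_{a\in\mathbb Z^2}e^{-\beta\|a\|_\infty}=1+8\sum_{r\ge1}re^{-\beta r}\le9/\beta^2.$$
The number of sequences of $j$ junctions with total length at most $b$ is therefore at most $Ne^{\beta b}(9/\beta^2)^{j-1}\le N(25b^2/j^2)^j$. A union bound proves the first claim.

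To sample, simulate the chain that picks a uniform robot and redraws its state from its conditional law under $\pi$. We use path coupling (Bubley & Dyer, 1997) in this form. Suppose the states form a connected graph of diameter $R$, and adjacent states can be coupled to have expected distance at most $1-a$ after one step. Then the total variation distance from stationarity after $t$ steps is at most $Re^{-at}$.

Call two configurations adjacent if they differ only in one robot $i$, parked in the first and active at a junction $v$ in the second. The diameter is at most $2n$. Picking $i$ merges the two copies. If another robot $l$ is picked, its law in the second copy is its law in the first, conditioned on not conflicting with $v$. The two draws can be coupled to differ with probability at most $\sum_{v'\text{ conflicting with }v}w_l(v')$. If they differ, the distance is at most three: park $l$, place $i$, and place $l$. The expected distance is at most
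$$1-\frac1n+\frac{2\cdot13\,\varepsilon}{n}\le1-\frac1{2n}.$$
Run the chain until the total variation distance is at most $(\min\pi)/N$. This gives the pointwise bound. It takes polynomial time because $\log(1/\min\pi)$ is polynomial in the encoding of the weights. □

### B.3 Proof of Lemma 3

The junctions of these tiles form a rectangle of width $b$. We use planar duality for site percolation (Kesten, 1982): a set that meets every nearest-neighbor path between two opposite sides of a rectangle contains a self-avoiding path between the other two sides, with diagonal steps allowed.

Suppose there are fewer than $M$ disjoint open paths between the ends. By Menger's theorem, some $F<M$ open junctions meet every such path. Duality gives a path $a_0,\dots,a_L$ across the width that contains at most $F$ open junctions. Each of its other junctions conflicts with a robot.

Follow this path to its first non-open junction. Choose a robot in conflict with it, and call that robot's junction $v_1$. Skip to the last junction of the path that conflicts with $v_1$, and repeat on the rest of the path. This gives distinct robots at $v_1,\dots,v_I$. Let $F_0,\dots,F_I$ count the open junctions traversed before, between, and after the skips, so that $\sum_rF_r\le F$. Then
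$$\|a_0-v_1\|_\infty\le F_0+2,\qquad\|v_{r+1}-v_r\|_\infty\le F_r+5,\qquad\|v_I-a_L\|_\infty\le F_I+2.$$
Since $\|a_0-a_L\|_\infty\ge b-1$, we get $b\le F+5I$, which also holds if $I=0$. As $F<b-5j$, this forces $I>j$. But $\sum_{r<j}\|v_{r+1}-v_r\|_\infty\le F+5j<b$, contradicting sparsity. □

### B.4 Proof of Proposition 1

If $\omega$ is not sparse, use the zero circulation. Suppose it is sparse, and put $\alpha=M/b$. All choices below follow a fixed rule that depends on $\omega$ and not on robot $i$'s own state.

**Hubs.** By Lemma 3, each tile $z$ has open horizontal and vertical crossings. Every horizontal crossing meets every vertical one. So all open crossings of $z$ lie in one connected component $C_z$ of its open junctions. Choose a hub $h_z\in C_z$.

**Paths.** Split a route $P:z\to z'$ with $|P|\ge2$ into maximal straight runs. Consecutive runs share a turning tile. In each run, compute by maximum flow the $M$ paths of Lemma 3 and number them. Each such path contains a crossing of every tile in its run. Hence the $r$th paths of consecutive runs meet. Also, the $r$th path of the first run meets $C_z$, and that of the last run meets $C_{z'}$.

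The union of these $r$th paths with $C_z$ and $C_{z'}$ thus contains a simple open path $Q_r$ from $h_z$ to $h_{z'}$. A junction in a turning tile lies on at most two of $Q_1,\dots,Q_M$. A junction in any other interior tile lies on at most one. If $|P|=1$, let every $Q_r$ be the single junction $h_z$.

**Flow.** For each route $P:z\to z'$, send

- $\alpha y_i(P)$ from $(D,h_z)$ to $(P,h_z)$;
- $y_i(P)/b$ along each $Q_r$, through the states labeled $P$;
- $\alpha y_i(P)$ from $(P,h_{z'})$ to $(1,h_{z'})$.

In each tile $z$, also send $\alpha\phi_i\mu_z$ along $(1,h_z),\dots,(D,h_z)$. The routes starting at $z$ and the routes ending at $z$ both have total $y_i$-value $\phi_i\mu_z$, so flow is conserved. The multiplicity bounds above and $\alpha\le1$ show that no outflow exceeds the state's weight.

**Departures.** Given $\omega$, the state $(D,h_z)$ has probability at least $\phi_i\mu_z/(1+W_i)$. From it, the robot departs with probability $\alpha$. Summing over $z$ and $\omega$ gives the bound on $p_i$, because $\omega$ is sparse whenever the whole configuration is. A departure from $z$ selects $P$ with probability $y_i(P)/(\phi_i\mu_z)$, so its destination has law $\mu$. □

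## C PROOF OF PROPOSITION 2

**Rearrangement.** A *single move* takes one robot to an adjacent empty cell. We need two facts.

First, in a 2-connected graph on $N$ vertices that is not a cycle and has at least two empty vertices, any placement of labeled robots can be changed into any other by $O(N^3)$ single moves, found in polynomial time (Kornhauser et al., 1984). This applies to $G$.

Second, in a 2-connected graph $A$ with an empty vertex, a chosen robot can be brought to any vertex by at most $|A|^2$ single moves. To see this, follow a shortest path. Deleting the robot's vertex leaves $A$ connected, so its next vertex can be emptied by shifting other robots along a path to an empty vertex. The robot then advances. Reversing all the moves restores the placement.

A *round* is a set of single moves on disjoint cells, each repeated until it succeeds. On a bounded tape a round takes at most $\Delta$ steps, and we pad it to exactly $\Delta$. On an independent tape, its expected length is at most $1+(1+\ln N)/\min_iq_i\le\Delta$. The planner need not know the kind of tape: it pads every round to at least $\Delta$ steps, which gives expected length at most $2\Delta$.

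**Reading goals.** The planner keeps its own pointer into each goal sequence. After deciding on a departure from $z$, it *reads* the next unread goal. If that goal lies in $z'$, it draws a route from $z$ to $z'$ with probability proportional to $y_i(P)$. Later it *serves* the goal by bringing the robot to that cell.

It serves the goal even if the robot has already completed it by chance. Unread goals therefore never affect motion, and the route has the law required by Proposition 1. The schedule below serves each goal before reading the next. By induction, every goal has been revealed when it is read, and completions are at least as numerous as services.

**Epochs.** Put $X=400s^6$ and $\tau=kD\ge X\Delta/\eta$. Let $Y=O(N^3)$ bound the total number of single moves in phases 1 and 3 below. Each epoch has three phases.

1. Sample a configuration by Lemma 2. Move active robots to their junctions and parked robots to distinct cells off the streets.
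2. Repeat $Y$ times: run the process of Lemma 1 for $\tau$ *working steps*, then pause for $X-1$ rounds. Successes during pauses are not counted toward updates.
3. Serve every goal that has been read but not served, using at most $nN^2$ single moves.

Phases 1 and 3 use one move per round and are padded to fixed numbers of rounds totaling $Y$. An epoch thus has $Y\tau$ working steps and $YX$ rounds.

**Pauses.** A pause serves every dwelling robot that has an outstanding goal. Such a robot and its goal lie in the same tile $z$.

The subgraph $A_z$ has an empty cell. Indeed, take a street inside $z$. Either its interior is empty, or a robot in its interior has the whole street in its region, and then both endpoints are empty.

Serve the at most $b^2$ dwelling robots of $z$ one at a time within $A_z$, reversing the moves after each. Tiles whose coordinates agree modulo three have disjoint sets $A_z$ and can be handled simultaneously. The number of rounds needed is at most $9b^2\cdot2(9s^2)^2\le365s^6\le X-1$. The pause ends with every robot where it began.

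A robot entering its first dwell state after working step $t$ needs $D$ more updates to depart. It cannot depart before working step $t+\tau$, so a pause occurs while it dwells. Each goal is therefore served before the next is read, and every departure yields a service by the end of its epoch.

**Counting.** Condition on the faults at an epoch's working steps. On a bounded tape these steps occur at predetermined times. On an independent tape, given the coins and goals, earlier faults determine whether a step is a working step. The working-step faults are then independent Bernoulli$(q_i)$ variables, independent of the coins and goals.

In both cases the sequence of updates is now fixed, and the sampled configuration and the update draws keep their laws. From initial law $\pi$, every update of robot $i$ would be a departure with probability $p_i$, by Lemma 1. The actual initial law is at least $(1-1/N)\pi$. If robot $i$ has $Z$ working successes in the epoch, its conditional expected number of services is at least
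$$(1-1/N)\,p_i\lfloor Z/k\rfloor.$$
In both cases $\mathbb EZ\ge\tau/\Delta-1\ge k/\eta$. The expected number of services is therefore at least
$$(1-\eta)(1-1/N)\,p_i\,\mathbb EZ/k. \tag{5}$$
The expected length of an epoch is at most $Y\tau+2YX\Delta\le(1+2\eta)Y\tau$.

*Bounded tapes.* Every epoch has length $\Lambda=Y\tau+YX\Delta$. The planner begins by waiting a uniformly random number of steps in $\{0,\dots,\Lambda-1\}$, and (5) holds for each value of this delay. Each step $t>\Lambda$ is a working step with probability $Y\tau/\Lambda\ge1-2\eta$. Epochs completed by time $T$ thus contain at least $(1-2\eta)(U_i(T)-2\Lambda)$ expected working successes of robot $i$. Summing (5) proves the claim.

*Independent tapes.* Here $\mathbb EZ=q_iY\tau$, and both bounds hold conditionally on all earlier epochs. Service counts per epoch are bounded, and epoch lengths have uniformly bounded conditional second moments. The strong law for martingale differences gives, almost surely,
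$$\liminf_T\frac{K_i(T)}T\ge\frac{(1-\eta)(1-1/N)}{1+2\eta}\cdot\frac{q_ip_i}{k}.$$
Fatou's lemma proves the claim. □

## D PROOFS OF THE THROUGHPUT GUARANTEES

### D.1 Theorem 1(b)

Take a solution $x$ of (1) and set
$$\eta=\tfrac16,\qquad j=\lceil b/10\rceil,\qquad\varepsilon=\frac1{2500\,\lceil(2N)^{1/j}\rceil},\qquad\kappa=\frac{\varepsilon}{9k},\qquad y_i=\kappa x_i,\qquad\phi_i=\kappa\theta_i.$$
With $D$ as in Proposition 2, the size condition gives $(D+2)s^2\le1203\Delta s^8\le d$. Use $\mu_z\le s^2/N$, $\theta_i\le1/d$, and $n\le N$. Then (3) bounds every load by $\kappa(8k+1)\le\varepsilon$, and (2) gives $W_i\le\kappa(16/k+1)\le1$.

Lemma 2 gives $\pi(\text{sparse})\ge1-N(2500\varepsilon)^j\ge1/2$. Since $b\ge20$, we have $M/b\ge1/4$. Proposition 1 now gives $p_i\ge\kappa\theta_i/16$, and Proposition 2 gives
$$\lambda_i\ge\frac{\kappa\,u_i\theta_i}{64k}\ge c\,k^{-2}N^{-10/b}\,u_i\theta_i.\qquad\square$$

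### D.2 Theorem 2(b) and (c)

Route each pair of tiles horizontally and then vertically. For independent uniform goals, this route has at most one turn and $s\,\mathbb E|P|\le d+3s$. It visits a given tile only if it starts in that tile's row or ends in its column. This has probability at most $2s/m$. Also $m/2\le d\le m$.

With $\theta_i=1/d$, the last two sums in (1) are at most $(d+3s)/(sd)\le8/s$ and $(n/d)(2s/m)\le4s$. This proves (b).

For (c), we may assume that each of the three error terms is below a small constant, since otherwise the bound is trivial for large $C$. Use the same routes, with
$$\eta=\sqrt{\Delta s^8/m},\qquad\phi_i=\phi=\lceil\rho^{-1/3}\rceil/m.$$
Then $(D+2)s^2=O(\eta m)$. Equations (2) and (3) give
$$2W_i/\phi\le d+O(\eta m),\qquad\mathrm{load}(v)\le n\phi\left(\frac8m+\frac{(D+2)s^2}{m^2}\right)=:\varepsilon=O(\rho^{2/3}).$$
Take $j=\lceil10b\sqrt\varepsilon+\log_2N\rceil<b/5$. Lemma 2 gives $\pi(\text{not sparse})\le N4^{-j}\le1/N$. Moreover, $M/b=1-O(\rho^{1/3}+(\ln N)/b)$.

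Write $\delta$ for the sum of the three error terms. Propositions 1 and 2 give
$$\lambda_i\ge(1-O(\delta))\,\frac{u_i}{2/\phi+2W_i/\phi}\ge(1-O(\delta))\,\frac{u_i}{d+2\rho^{1/3}m+O(\eta m)}\ge(1-O(\delta))\,\frac{u_i}{d}.\qquad\square$$

### D.3 Corollary 1

The polytope $\mathcal S$ is convex and symmetric. Averaging over permutations shows that every $\theta\in\mathcal S$ has coordinate mean at most $\theta^*$. Hence $J(\bar q\mathbf 1)=\theta^*\sum_iq_i\le J(q)$, and Theorem 1(b) gives (b).

By Theorem 1(a) and the arithmetic–geometric mean inequality, every planner has $(\prod_i\lambda_i)^{1/n}\le\theta^*(\prod_iq_i)^{1/n}$. Equal shares achieve at least $\gamma$ times this bound, which gives (c).

For (a), Theorem 1(a) bounds total throughput by $J(q)$. To learn, estimate each $q_i$ by the robot's success frequency over the working steps in which it was active, starting from any default. By Lemma 1, none of these outcomes is censored. Before each epoch, let $\hat\theta$ maximize the estimated objective over $\mathcal S$, and use the shares $(\hat\theta+\theta^*\mathbf 1)/2$.

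Since $\theta^*>0$, each robot is active in each epoch with conditional probability bounded away from zero. All estimates therefore converge almost surely, and $\sum_iq_i\hat\theta_i\to J(q)$. The martingale argument of Appendix C conditions on earlier epochs, so it applies to these changing shares. It gives total throughput at least $\gamma J(q)/2$. □

### D.4 Corollary 2

Use the parameters of Appendix D.1 with $D=1$, which only lowers loads and total weights. Place the robots according to Lemma 2, and run the process forever without pauses. A robot entering its dwell state stands in its goal's tile. Every departure except possibly the latest has therefore produced a completed task.

The tape fixes the update sequence, and robot $i$ has $\lfloor U_i(T)/k\rfloor$ updates by time $T$. Each is a departure with probability at least $(1-1/N)p_i\ge\kappa\theta_i/32$. Summing gives the claim. □

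## E PROOF OF THEOREM 3

**Part (a).** Here $L/4\le d\le L$, so the map conditions hold for large $C$. Routes have at most $L/s$ tiles, and $n/L=s/4$. Thus $\mathbf 1/L\in\mathcal S$.

Draw a random tape as follows. Divide time into *shifts* of $\Delta$ steps. Every robot succeeds at the first step of each shift. After each step, each working robot independently breaks down with probability $1/\Delta$ and then fails for the rest of the shift. Every realization is a bounded tape, and almost surely $u_i=1-(1-1/\Delta)^\Delta\ge1/2$. By Fatou's lemma, the assumed guarantee gives total throughput at least $\gamma's/8$ on this random tape.

We now bound that throughput from above. Let $R=\lceil\Delta^{s/(s+1)}\rceil$, and consider a window of $R$ columns in the middle of the strip. By (4), a constant fraction of completed trips traverse the window. It suffices to bound traversals.

Fix a shift. List the entries of robots into each column in time order, breaking ties by row. Give each column its own independent sequence of Bernoulli$(1/\Delta)$ bits. Use its $r$th bit as the breakdown coin tossed just after the $r$th entry. This does not change the law of the process, because the planner sees no coin before it is tossed.

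Let $B_a$ be the position of the $s$th one in column $a$'s sequence. After entry number $B_a$, the column is full of broken robots. It therefore admits at most $B_a$ entries during the shift. A traversal contained in the shift enters every column of the window, so there are at most $\min_aB_a$ such traversals. At most $sR$ further traversals are in progress when the shift ends.

Put $\zeta=2R^{-1/s}\le2\Delta^{-1/(s+1)}$. If $\zeta>1$, use the trivial bound of $s\le s\zeta$ traversals per step. Otherwise, a group of $\lceil\zeta\Delta\rceil$ bits contains a one with probability at least $1-e^{-\zeta}\ge\zeta/2$. A block of $s$ such groups contains at least $s$ ones with probability at least $(\zeta/2)^s=1/R$. In each successive block, some column of the window thus has $s$ ones with probability at least $1-1/e$. It follows that $\mathbb E\min_aB_a\le2s\lceil\zeta\Delta\rceil$, and the traversal rate is at most
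$$\frac{sR+2s\lceil\zeta\Delta\rceil}{\Delta}=O\!\left(s\,\Delta^{-1/(s+1)}\right).$$
In either case $\gamma'=O(\Delta^{-1/(2b+1)})$. Since $\Delta\ge N^{1/4}/2$ and $b\ge20$, this is $O(N^{-1/(9b)})$.

**Part (b).** Fix a robot outside the slow half. When its next goal is revealed, that goal is uniform and independent of the current placement. With probability $n/(2N)$, a slow robot occupies it. The task then cannot finish before that robot's next success.

Let $H_r$ be the waiting time for this success in task $r$, and put $H_r=0$ if no slow robot is on the goal. Each $H_r$ is determined by the time task $r$ finishes, and its law given the past is always the same. The $H_r$ are therefore independent and identically distributed, with mean $n/(2Nq_0)$. If the robot completes only finitely many tasks, extend the sequence with independent copies. The waiting times of tasks completed by step $T$ sum to at most $T$. The strong law and bounded convergence give $\lambda_i\le2Nq_0/n$. □
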